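\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fsub}{\widehat{\partial}}

\begin{document}

\title{A Short Proof of the Convergence of Bregman ADMM\\
for Nonconvex Composite Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bregman alternating direction method with multipliers (BADMM) is a
splitting method for linearly constrained composite problems. Wang, Xu
and Xu proved that, for a sub-analytic objective and a large enough
penalty, its bounded trajectories have finite length and converge to
stationary points. The augmented Lagrangian need not decrease along
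these trajectories, and the usual proofs therefore build an auxiliary
function and study it near the set of cluster points. We give a proof
that needs neither. A single estimate for the tails of the series of
squared step lengths reduces the theorem to the convergence of
$\int_0^1s^{-\theta}ds$ for $\theta<1$. Both cases of the theorem are
obtained at once, under a slightly weaker condition on the penalty. The
nonsmooth {\L}ojasiewicz inequality that we use is proved as well.
\end{abstract}

\section{Introduction}

Regularized models in signal processing and machine learning often
couple a smooth loss $f:\R^{n_1}\to\R$ with a nonsmooth penalty
$g:\R^{n_2}\to\R\cup\{+\infty\}$ through a linear constraint:
\begin{equation}\label{prob}
\min\ f(x)+g(y)\qquad\mathrm{s.t.}\quad Ax=By,
\end{equation}
with $A\in\R^{m\times n_1}$ and $B\in\R^{m\times n_2}$. For $\alpha>0$,
the augmented Lagrangian of \eqref{prob} is
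\[
L_\alpha(x,y,p)=f(x)+g(y)+\langle p,Ax-By\rangle
+\frac\alpha2\|Ax-By\|^2 .
\]
The alternating direction method with multipliers (ADMM) minimizes
$L_\alpha$ in each primal block in turn and then takes an ascent step in
$p$. Adding Bregman distances $D_\psi$ and $D_\phi$ to the two
subproblems gives BADMM:
\begin{align}
y^{k+1}&\in\arg\min_y\ L_\alpha(x^k,y,p^k)+D_\psi(y,y^k),\label{ystep}\\
x^{k+1}&\in\arg\min_x\ L_\alpha(x,y^{k+1},p^k)+D_\phi(x,x^k),\label{xstep}\\
p^{k+1}&=p^k+\alpha(Ax^{k+1}-By^{k+1}).\label{pstep}
\end{align}

For convex problems, the theory of ADMM goes back to the 1970s
\cite{gm}. Without convexity, convergence of the whole sequence is
usually derived from the Kurdyka-{\L}ojasiewicz (K-L) inequality by the
scheme of \cite{abs,bst}, which requires a function that decreases at
every step. For ADMM without proximal terms, $L_\alpha$ can play this
role \cite{lp,wyz}. For BADMM it cannot, as Section~\ref{sec:ex} shows.

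Wang, Xu and Xu \cite[Theorems III.4 and III.8]{wxx} proved convergence
of BADMM for sub-analytic objectives, first for injective $B$ and then
for strongly convex $\psi$. They pass to the function
$L_\alpha(x,y,p)+\frac{\sigma_0}{2}\|x-\hat x\|^2$ of four variables,
prove that it decreases, and bound its subgradients. They then show that
it is constant on the cluster set, apply the uniformized K-L inequality
of \cite{bst} there, and solve a recursion with several delayed terms.
Later analyses of Bregman and proximal ADMM
\cite{wcx,bn,bst2,yas} also rest on a modified Lagrangian. A Lyapunov
function likewise underlies the recent treatment of two nonsmooth blocks
in \cite{lycm}. A K-L framework for methods without descent is developed
in \cite{qmlm}, for smooth objectives.

In this paper we prove both theorems of \cite{wxx} by a shorter route.
Let $d_k$ be the length of the $k$th step and let
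$T_k=\sum_{j\ge k}d_j^2$. These tails decrease by definition, whatever
$L_\alpha$ does, and $T_k-T_{k+1}$ is exactly $d_k^2$. We show that
\[
T_k^\theta\le Cd_k\quad\text{for some }\theta<1,
\qquad\text{whence}\qquad
d_k\le C\int_{T_{k+1}}^{T_k}s^{-\theta}\,ds,
\]
and finite length follows by adding the integrals. No auxiliary
function, cluster set or delayed recursion appears. The two cases of the
theorem differ only in one estimate.

Several ingredients are borrowed. Bounding dual steps by primal steps is
an idea of Ames and Hong \cite{ah}, used in \cite{lp,wxx}. For $B=I$, Li
and Pong \cite[(14)--(21)]{lp} already sum the one-step estimates much
as in our Lemma~\ref{lem:sum}. They use the sum to show that the steps
tend to zero, and their theorem on the whole sequence assumes $\phi=0$.
The comparison with an integral is Dini's classical argument on the
remainders of a series \cite[\S39]{knopp}. Combining a {\L}ojasiewicz
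inequality with tails of the squared velocity is a known technique for
evolution equations; see Feireisl and Simondon \cite[Lemma~7.1]{fs}. Our
contribution is to observe that the discrete form of this technique
replaces the descent scheme in the analysis of BADMM.

Section~\ref{sec:pre} fixes the hypotheses and proves the K-L inequality
in the form we need. Section~\ref{sec:conv} contains the convergence
proof, and Section~\ref{sec:ex} gives an example.

\section{Preliminaries}\label{sec:pre}

Vector norms are Euclidean, and $t_+=\max(t,0)$.

\subsection{Subdifferentials}

\begin{definition}
Let $F:\R^n\to\R\cup\{+\infty\}$ be finite at $z$. Its Fr\'echet
subdifferential $\fsub F(z)$ consists of the vectors $v$ such that
\begin{equation}\label{frechet}
F(w)\ge F(z)+\langle v,w-z\rangle+o(\|w-z\|)\qquad\text{as }w\to z.
\end{equation}
\end{definition}

Two rules are immediate: $0\in\fsub F(z)$ at a minimizer (Fermat's
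rule), and $\fsub(F+H)=\fsub F+\nabla H$ for differentiable $H$.

\begin{definition}\label{def:stat}
We call $(x^*,y^*,p^*)$ a stationary point of $L_\alpha$, or of problem
\eqref{prob}, if
\[
Ax^*=By^*,\qquad A^\top p^*=-\nabla f(x^*),\qquad
B^\top p^*\in\fsub g(y^*).
\]
\end{definition}

The definition in \cite{wxx} uses the limiting subdifferential
$\partial g$. Since $\fsub g\subset\partial g$, our stationary points
are also stationary in that sense.

\subsection{Kurdyka-{\L}ojasiewicz inequality}

A subset of $\R^n$ is \emph{semi-analytic} if, near each point of
$\R^n$, it is a finite union of sets given by finitely many real
analytic equations and inequalities. It is \emph{sub-analytic} if, near
each point of $\R^n$, it coincides with a projection of a bounded
semi-analytic set. A function is sub-analytic if its graph is. This
standard definition includes the functions considered in \cite{wxx}.

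We use the following classical facts \cite{vdd,vdm}. The globally
sub-analytic sets, called \emph{definable} below, include all
semi-algebraic sets and all bounded sub-analytic sets. They are closed
under products, Boolean operations and projections, hence under
definitions with quantifiers over real variables. A map is definable if
its graph is. Moreover:
\begin{itemize}
\item[(F1)] A definable subset of $\R$ is a finite union of points and
intervals.
\item[(F2)] If $S\subset\R\times\R^n$ is definable, there is a definable
map $\gamma$ with $(t,\gamma(t))\in S$ for all $t$ in the projection of
$S$ to $\R$.
\item[(F3)] A bounded definable map $\gamma:(0,\eta)\to\R^n$ is given
for small $t$ by a convergent Puiseux series $\sum_{i\ge0}a_it^{i/N}$,
for some integer $N\ge2$.
\end{itemize}

The next lemma is a form of the known nonsmooth {\L}ojasiewicz
inequality \cite{bdls}. For completeness we prove it, by following a
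curve of almost smallest subgradients. This idea comes from
\cite{kur}; see also \cite{iof}.

\begin{lemma}\label{lem:kl}
Let $F:\R^n\to\R\cup\{+\infty\}$ be lower semicontinuous and
sub-analytic, and let $R>0$ and $c\in\R$. There are $\eta,M>0$ and
$\theta\in[\frac12,1)$ such that
\[
(F(z)-c)_+^\theta\le M\|v\|\qquad\text{whenever }\ \|z\|\le R,\quad
F(z)<c+\eta,\quad v\in\fsub F(z).
\]
\end{lemma}

\begin{proof}
We may take $c=0$. Consider
\[
G=\{(t,z,v):\ 0<t<1,\ \|z\|\le R,\ F(z)=t,\ v\in\fsub F(z)\}.
\]
If $0<F(z)<1$, then $F>0$ near $z$, and nearby points with $F(w)\ge1$
satisfy \eqref{frechet} automatically. So $G$ is defined, with
quantifiers, from the bounded part $\|w\|<R+1$, $0<F(w)<1$ of the graph
of $F$. Hence $G$ is definable. By (F1), its projection to the $t$-axis
either misses an interval $(0,\eta)$, and we are done, or contains one.

In the second case put $\omega(t)=\inf\{\|v\|:(t,z,v)\in G\}$. By (F2)
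there is a definable curve $(t,z(t),v(t))\in G$ with
$\|v(t)\|<\omega(t)+t$. By (F3), $\|z'(t)\|\le Kt^{-\theta}$ for some
$K>0$ and all small $t$, where $\theta=1-1/N$. Since $F(z(t))=t$, taking
$w=z(t-h)$ in \eqref{frechet} and letting $h\downarrow0$ gives
\[
1\le\langle v(t),z'(t)\rangle\le Kt^{-\theta}\omega(t)+Kt^{1-\theta}.
\]
For small $t$ the last term is at most $\frac12$, so
$t^\theta\le2K\omega(t)$, as required.
\end{proof}

\subsection{Bregman distance}

A differentiable convex function $\phi$ has Bregman distance
\[
D_\phi(u,w)=\phi(u)-\phi(w)-\langle\nabla\phi(w),u-w\rangle .
\]
It is nonnegative and vanishes for $u=w$. If $\phi$ is $\mu$-strongly
convex, then $D_\phi(u,w)\ge\frac\mu2\|u-w\|^2$.

\subsection{Basic assumption}

\begin{assumption}\label{ass}
The function $f$ is differentiable, $g$ is proper and lower
semicontinuous, and $\phi,\psi$ are convex and differentiable. For some
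$\mu_0,\mu_1>0$:
\begin{itemize}
\item[(a)] $AA^\top\succeq\mu_0I$, and either $B$ is injective or $\psi$
is $\mu_2$-strongly convex with $\mu_2>0$;
\item[(b)] $\phi$ is $\mu_1$-strongly convex, or each function
$L_\alpha(\cdot,y,p)$ is;
\item[(c)] $(x,y)\mapsto f(x)+g(y)$ is sub-analytic, and
$\nabla f,\nabla\phi,\nabla\psi$ have Lipschitz constants
$\ell_f,\ell_\phi,\ell_\psi$.
\end{itemize}
\end{assumption}

The two alternatives in (a) give Assumptions 1 and 2 of \cite{wxx}. We
set $\mu_2=0$ when $\psi$ is not strongly convex. The function
$L_\alpha$ is lower semicontinuous. It is also sub-analytic, because
adding a polynomial $Q(z)$ to a function moves its graph by the analytic
diffeomorphism $(z,t)\mapsto(z,t+Q(z))$.

\section{Convergence Analysis}\label{sec:conv}

Throughout this section Assumption~\ref{ass} holds and
\begin{equation}\label{alpha}
\alpha>\frac{2(\ell_f+2\ell_\phi)^2}{\mu_0\mu_1}.
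\end{equation}
The condition
$\alpha>4((\ell_f+\ell_\phi)^2+\ell_\phi^2)/(\mu_0\mu_1)$ of \cite{wxx}
implies \eqref{alpha}, since $(a+b)^2\le2(a^2+b^2)$.

Let $z^k=(x^k,y^k,p^k)$ be any sequence satisfying
\eqref{ystep}--\eqref{pstep}. For $k\ge1$ write
$\Delta x^k=x^k-x^{k-1}$, and likewise for $y$ and $p$, and put
\[
d_k=\|z^k-z^{k-1}\|,\qquad L_k=L_\alpha(z^k).
\]
The number $L_k$ is finite because $y^k$ minimizes a proper function.
From \eqref{pstep} and Fermat's rule for \eqref{xstep} we have, for
$k\ge1$,
\begin{align}
Ax^k-By^k&=\Delta p^k/\alpha,\label{res}\\
\nabla f(x^k)+A^\top p^k&=\nabla\phi(x^{k-1})-\nabla\phi(x^k).\label{optx}
\end{align}

\begin{lemma}\label{lem:sum}
There is $C_1>0$ such that, for all $1\le k<n$,
\[
\sum_{j=k}^nd_j^2\le C_1\Big(L_k-L_n+\frac{\mu_1}2d_k^2\Big).
\]
\end{lemma}

\begin{proof}
Denote the bracket by $E$, and split the left side as $X^2+Y^2+P^2$,
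where $X,Y,P\ge0$ and
\[
X^2=d_k^2+\sum_{j=k+1}^n\|\Delta x^j\|^2,\qquad
Y^2=\sum_{j=k+1}^n\|\Delta y^j\|^2,\qquad
P^2=\sum_{j=k+1}^n\|\Delta p^j\|^2 .
\]

In the passage from $z^{j-1}$ to $z^j$, the $y$-step lowers $L_\alpha$
by at least $D_\psi(y^j,y^{j-1})\ge\frac{\mu_2}2\|\Delta y^j\|^2$. By
(b), the $x$-step minimizes a $\mu_1$-strongly convex function. That
function majorizes $L_\alpha(\cdot,y^j,p^{j-1})$ and agrees with it at
$x^{j-1}$, so this step lowers $L_\alpha$ by at least
$\frac{\mu_1}2\|\Delta x^j\|^2$. By \eqref{res}, the $p$-step raises
$L_\alpha$ by $\|\Delta p^j\|^2/\alpha$. Summing over $k<j\le n$ gives
\begin{equation}\label{energy}
\frac{\mu_1}2X^2+\frac{\mu_2}2Y^2-\frac1\alpha P^2\le E.
\end{equation}

Subtracting two consecutive instances of \eqref{optx} gives
\[
\sqrt{\mu_0}\,\|\Delta p^j\|\le\|A^\top\Delta p^j\|
\le(\ell_f+\ell_\phi)\|\Delta x^j\|+\ell_\phi\|\Delta x^{j-1}\| .
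\]
Taking $\ell_2$ norms over $k<j\le n$, we obtain
$\sqrt{\mu_0}\,P\le(\ell_f+2\ell_\phi)X$. Hence \eqref{energy} yields
\[
\Big(\frac{\mu_1}2-\frac{(\ell_f+2\ell_\phi)^2}{\alpha\mu_0}\Big)X^2
+\frac{\mu_2}2Y^2\le E.
\]
The first coefficient is positive by \eqref{alpha}. So $X^2$ and $P^2$
are at most fixed multiples of $E$, and so is $Y^2$ if $\mu_2>0$.

If $\mu_2=0$, then $B$ is injective, say $\|Bu\|\ge\beta\|u\|$ with
$\beta>0$. By \eqref{res},
$B\Delta y^j=A\Delta x^j-(\Delta p^j-\Delta p^{j-1})/\alpha$, and
therefore $\beta Y\le\|A\|X+(2P+d_k)/\alpha$. Since $d_k\le X$, again
$Y^2$ is at most a fixed multiple of $E$.
\end{proof}

\begin{lemma}\label{lem:sub}
There are $C_2>0$ and vectors $v^k\in\fsub L_\alpha(z^k)$ with
$\|v^k\|\le C_2d_k$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Fermat's rule for \eqref{ystep}, together with \eqref{res}, shows that
\[
\xi^k=B^\top(p^k-\alpha A\Delta x^k)+\nabla\psi(y^{k-1})-\nabla\psi(y^k)
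\in\fsub g(y^k).
\]
Add $(0,\xi^k,0)$ to the gradient at $z^k$ of the smooth terms of
$L_\alpha$. By \eqref{res} and \eqref{optx}, the result is
\[
v^k=\begin{pmatrix}
\nabla\phi(x^{k-1})-\nabla\phi(x^k)+A^\top\Delta p^k\\
\nabla\psi(y^{k-1})-\nabla\psi(y^k)-B^\top(\Delta p^k+\alpha A\Delta x^k)\\
\Delta p^k/\alpha
\end{pmatrix}\in\fsub L_\alpha(z^k).
\]
Each block has norm at most a fixed multiple of $d_k$.
\end{proof}

\begin{theorem}\label{thm}
Suppose that Assumption~\ref{ass} and \eqref{alpha} hold and that the
BADMM sequence $(z^k)$ is bounded. Then
\[
\sum_{k=0}^\infty\|z^{k+1}-z^k\|<\infty,
\]
and $(z^k)$ converges to a stationary point of $L_\alpha$.
\end{theorem}

\begin{proof}
The numbers $L_n$ are bounded below, since $L_\alpha$ is lower
semicontinuous and $(z^n)$ is bounded. They are bounded above by
Lemma~\ref{lem:sum} with $k=1$. So $c=\limsup_nL_n$ is finite. Letting
$n\to\infty$ in Lemma~\ref{lem:sum} along a subsequence with $L_n\to c$,
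we get
\begin{equation}\label{tail}
T_k:=\sum_{j=k}^\infty d_j^2\le C_1\Big(L_k-c+\frac{\mu_1}2d_k^2\Big).
\end{equation}
In particular $d_k\to0$.

Apply Lemma~\ref{lem:kl} to $L_\alpha$, the level $c$ and a ball
containing $(z^k)$. There is $k_0$ such that $L_k<c+\eta$ and $d_k\le1$
for all $k\ge k_0$. For these $k$ we have
$(L_k-c)_+^\theta\le MC_2d_k$ by Lemma~\ref{lem:sub}, and
$d_k^{2\theta}\le d_k$ because $\theta\ge\frac12$. Raising \eqref{tail}
to the power $\theta$ thus gives $T_k^\theta\le Cd_k$, with $C$
independent of $k$. Consequently, whenever $k\ge k_0$ and $d_k\ne0$,
\[
d_k\le C\,\frac{d_k^2}{T_k^\theta}
=C\,\frac{T_k-T_{k+1}}{T_k^\theta}
\le C\int_{T_{k+1}}^{T_k}s^{-\theta}\,ds .
\]
Hence $\sum_{k\ge k_0}d_k\le C\int_0^{T_{k_0}}s^{-\theta}ds<\infty$, and
$(z^k)$ converges to some $z^*=(x^*,y^*,p^*)$.

In the limit, \eqref{res} and \eqref{optx} become $Ax^*=By^*$ and
$A^\top p^*=-\nabla f(x^*)$. For every $y$, lower semicontinuity,
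\eqref{ystep} and $D_\psi\ge0$ give
\[
L_\alpha(z^*)\le\liminf_{k\to\infty}L_\alpha(x^k,y^{k+1},p^k)
\le L_\alpha(x^*,y,p^*)+D_\psi(y,y^*).
\]
So $y^*$ minimizes the right side, which is a proper function of $y$.
Since $Ax^*=By^*$, Fermat's rule reads $B^\top p^*\in\fsub g(y^*)$.
\end{proof}

\begin{remark}
The level $c$ enters the proof only as a number. We never need to know
that $L_k$ converges, that $c$ is a value of $L_\alpha$, or that
$g(y^k)\to g(y^*)$. This is why a discontinuous or extended-valued $g$
needs no further argument, and why stationarity is checked only once, at
the limit.
\end{remark}

\section{A demonstration example}\label{sec:ex}

We show that, under the hypotheses of Theorem~\ref{thm}, $L_\alpha$ can
increase infinitely often. Take scalar variables and
\[
A=B=1,\qquad f=\psi=0,\qquad\phi(x)=x^2/2,\qquad g(y)=\|y\|_0,
\]
so that $g(0)=0$ and $g=1$ elsewhere. Assumption~\ref{ass} holds with
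$\mu_0=\mu_1=\ell_\phi=1$ and $\ell_f=0$. Both \eqref{alpha} and the
condition of \cite{wxx} read $\alpha>8$. Choose
\[
\alpha=\tan^2(2\pi/5)=5+2\sqrt5,\qquad
\lambda=(1-\mathrm{i}\sqrt\alpha)^{-1}.
\]
Then $|\lambda|<1$ and $\arg\lambda=2\pi/5$. For $\varepsilon>0$ put
\[
x^k=\varepsilon\operatorname{Im}\lambda^k\quad(k\ge-1),\qquad
y^k=0,\quad p^k=x^{k-1}-x^k\quad(k\ge0).
\]

This is a BADMM sequence when $\varepsilon$ is small. Indeed,
$(1-\lambda^{-1})^2=-\alpha$ gives $\Delta p^k=\alpha x^k$, which is
\eqref{pstep}. The definition of $p^k$ is then the optimality condition
\eqref{optx} of the convex problem \eqref{xstep}. For small
$\varepsilon$ we have $\frac\alpha2(x^k+p^k/\alpha)^2<1$ for all $k$, so
$0$ is the unique solution of \eqref{ystep}.

Along this sequence $L_k=x^kx^{k-1}+(\frac\alpha2-1)(x^k)^2$, and
$x^k=0$ exactly when $5$ divides $k$. Therefore
\[
L_{5j}=0<L_{5j+1}\qquad\text{for all }j\ge1 .
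\]
The augmented Lagrangian reaches its limiting value and rises above it
again infinitely often. The descent theorems of \cite{abs,bst} thus do
not apply to $L_\alpha$ along $(z^k)$, whereas the proof above uses no
other function.

\section{Conclusion}

The convergence theorems of \cite{wxx} follow from a summed energy
estimate, a subgradient bound and the {\L}ojasiewicz inequality for the
augmented Lagrangian itself. The monotonicity that earlier proofs obtain
from an auxiliary function is supplied by the tails of $\sum d_k^2$. The
proof of finite length uses the algorithm only through
Lemmas~\ref{lem:sum} and~\ref{lem:sub}. It therefore applies to any
bounded sequence satisfying these two estimates for a lower
semicontinuous sub-analytic function.

\end{document}
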